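# Sharp Bounds on Search-Aligned Gradient Weights under General Off-Trace Excursions

Claude

*Autonomous unpublished manuscript*

## Abstract

Compute-Aligned Training (CAT) reweights per-tactic cross-entropy gradients using a model of search restricted to a demonstrated proof. Ousherovitch and Tewari bracket the deployed weight between two such surrogate weights, assuming that every miss returns to the trace at one common deterministic cost. We allow each step its own random excursion costs, its own risk of permanent absorption, and its own alternative proofs. Both ends of their bracket then fail, but we prove that its upper end can be repaired with universal constants. Apart from an explicit absorption term, the deployed weight is at most four times their upper bound. It is at most twice that bound after the surrogate budget is lowered by about half the proof length, and the factor two is optimal. These bounds hold at every budget and yield explicit large-compute rates.

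## 1 Introduction

In Automated Theorem Proving, a language model usually proposes tactics to a search procedure with a fixed budget. Cross-Entropy (CE) training ignores that budget and gives every demonstrated tactic weight one. CAT weights a tactic by its influence on the probability that search succeeds. A demonstration does not show what happens off the trace, so this probability is replaced by a surrogate in which each miss costs one expansion.

Ousherovitch and Tewari (2026a), henceforth OT, study the resulting error. Let $\widehat w_t(N)$ be the surrogate weight of step $t$ in a proof of length $L$, at budget $N$. Their Theorem 2 states that the deployed weight $w_t^\star$ satisfies

$$
\widehat w_t(N)\le w_t^\star(N)\le \widehat w_t\big(L+\lfloor (N-L)/\kappa\rfloor\big), \tag{1}
$$

provided that every miss returns after the *same deterministic* cost, at most $\kappa$. Their Theorem 3(ii) admits bounded random costs and absorption, but gives only a limit as $N\to\infty$. Both results exclude alternative proofs.

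Misses in a real search vary. Some are rejected at once, some open a long dead end, and some lead to another proof, in proportions that change from step to step. The proof of (1) rescales the budget by the common cost, and no such rescaling exists here.

We bound the deployed weight at every budget with all of these effects present. The main tool is an inequality limiting how quickly the distribution function of the wasted compute can grow, whatever the bounded cost laws are.

### 1.1 Related Work

**Training for Test-Time Search.** Chen et al. (2025) align fine-tuning with Pass@$N$, and Ousherovitch and Tewari (2026b) introduce CAT. The closest work is OT, whose bounds are the strongest we know of for shared-budget search. We use their surrogate, their criticality identity (Lemma 3), their absorption term, and their idea of censoring alternative proofs (Lemma 4). They bound weights in the presence of alternative proofs for Pass@$N$. For shared budgets, they give a mixture identity and a qualitative discussion.

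**Stochastic Orders.** Comparing ratios of distribution functions is the subject of the reversed hazard rate order (Shaked and Shanthikumar, 2007); see Sangüesa (2026) for random sums. The standard closure results for sums require log-concave distribution functions. The wasted compute need not have one, and Theorem 2 shows that the exact comparison is false.

**Stein's Method.** Our proof uses the compound Poisson Stein identity of Barbour, Chen and Loh (1992), whose lattice form is the recursion of Panjer (1981). We construct a test function that works for all bounded cost laws at once. Its monotonicity follows from a sign argument for log-convex recursions, in the tradition of Kaluza (1928) and de Bruijn and Erdős (1953).

### 1.2 Contributions

- **A Ceiling for General Excursions.** We bound the deployed weight under step-dependent random costs, absorption, and alternative proofs simultaneously (Theorem 1).
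- **Optimality.** We show that both ends of (1) fail for step-dependent costs and that our factor two cannot be lowered (Theorem 2).
- **Large-Compute Rates.** We give a rate uniform in the other steps' probabilities, the exact worst-case exponential rate, and limits for unbounded costs (Theorem 3).

## 2 A General Model of Off-Trace Search

### 2.1 Setup

A demonstrated proof visits states $x_0,\dots,x_L$. At $x_{s-1}$, the policy samples the demonstrated tactic with probability $p_s\in(0,1)$. Write $r_s=1-p_s$. Let $M_1,\dots,M_L$ be independent miss counts with $\mathbb P(M_s=j)=p_sr_s^j$ for $j\ge0$, and set

$$
S=\sum_sM_s,\qquad g(i)=\mathbb P(S=i),\qquad G(i)=\mathbb P(S\le i).
$$

The retry surrogate succeeds at budget $L+i$ with probability $G(i)$. Its weight is

$$
\widehat w_t(L+i)=p_t\,\partial_{p_t}\log G(i).
$$

This equals one at $i=0$, and we define it to be one for $i<0$.

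### 2.2 Returns, Absorption, and Bypasses

**Assumption 1 (Step-dependent excursions).** Each trial at $x_{s-1}$ is independent of the past. With probability $p_s$, it advances to $x_s$ at cost one. Otherwise it is a miss, with one of three outcomes:

- *absorption*, with probability $q_s<1$: the search fails;
- *bypass*, with probability $b_s$: an alternative proof is completed;
- *return*, with probability $1-q_s-b_s$: the search resumes at $x_{s-1}$.

Bypasses and returns have finite random costs of at least one, including the missed trial. The outcome probabilities and both cost laws may depend arbitrarily on $s$. They are held fixed under differentiation in $p$.

We call the environment *$\kappa$-bounded* if all these costs are at most $\kappa$. For an integer $N\ge L$, let $J(N)$ be the probability of completing any proof at total cost at most $N$. The deployed weight and the absorption term are

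$$
w_t^\star(N)=p_t\,\partial_{p_t}\log J(N),\qquad \omega_t=\frac{q_t}{p_t+r_tq_t}.
$$

## 3 Approximation Error

All proofs are in the appendices. For a $\kappa$-bounded environment, define

$$
m=\Big\lfloor\frac{N-L}{\kappa}\Big\rfloor-\mathbf 1\{\text{some }b_s>0\},
\qquad
d=1+\Big\lceil\frac12\sum_s r_s\Big\rceil\le 1+\Big\lceil \frac L2\Big\rceil .
$$

Without bypasses, $\widehat w_t(L+m)$ is exactly the upper end of (1).

### 3.1 The Combined Effect of the Channels

**The deflated surrogate controls every environment.**

**Theorem 1 (Shared-Budget Ceiling under General Excursions).** *In every $\kappa$-bounded environment satisfying Assumption 1, the following hold for all $N\ge L$ and all $t$.*

*(i) We have*

$$
1-w_t^\star(N)\ \ge\ (1-\omega_t)\big(1-\widehat w_t(L+m-d)\big)^2. \tag{2}
$$

*In particular, $w_t^\star(N)\le\omega_t+2(1-\omega_t)\,\widehat w_t(L+m-d)$.*

*(ii) Without the shift $d$,*

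$$
w_t^\star(N)\ \le\ \omega_t+4(1-\omega_t)\,\widehat w_t(L+m). \tag{3}
$$

*(iii) If there are no bypasses, then $w_t^\star(N)\ge\omega_t$. If there is also no absorption, and all steps share one return-cost law, then (1) holds.*

Part (iii) contains OT's Theorem 2 as the case of a point mass. Parts (i) and (ii) use only three off-trace inputs: $\kappa$, $q_t$, and whether bypasses exist. In particular, absorption at other steps does not enter.

**Unequal costs break the original bracket.** Take $L=2$ and $N=6$, with return costs $3$ and $2$ at the two steps. As $p_1\to1$ and $p_2\to0$, the first deployed weight tends to $2/3$, while the upper end of (1) tends to $1/2$. The next theorem extends this example.

**Theorem 2 (Sharpness).** *The following examples have deterministic integer costs, no absorption, and no bypasses.*

*(i) For every integer $m\ge1$, there is a $\kappa$-bounded environment with $L=2$ and a budget with $\lfloor(N-L)/\kappa\rfloor=m$ such that, as $p_1\to1$ and then $p_2\to0$,*

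$$
w_1^\star(N)\to\frac2{m+2},\qquad \widehat w_1(L+i)\to\frac1{i+1}\quad(i\ge0).
$$

*Hence neither the exponent two nor the factor two in Theorem 1(i) can be lowered, even if $d$ is replaced by any shift of size $o(m)$.*

*(ii) Whenever $L-1$ is a positive multiple of $20$, inequality (2) can fail if $d$ is replaced by $(L-1)/20$.*

*(iii) For $L=\kappa=2$, the ratio $w_1^\star(N)/\widehat w_1(N)$ can be arbitrarily small.*

Thus (2) has the optimal exponent and a shift of the optimal order in $L$. No positive multiple of the lower end of (1) remains valid.

### 3.2 Large-Compute Scaling: How Much Budget Is Enough?

**Theorem 3 (Large-Budget Rates).** *Suppose Assumption 1 holds.*

*(i) **Uniform rate.** In a $\kappa$-bounded environment with $m\ge0$, we have $w_t^\star(N)\le\omega_t+4L/(p_t(m+1))$. If there are no bypasses and $N>L$, then*

$$
0\le w_t^\star(N)-\omega_t\le\frac{4\kappa L}{p_t(N-L)}.
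$$

*(ii) **Worst case for a fixed policy.** Let $\overline w_t(N)$ be the supremum of $w_t^\star(N)$ over $\kappa$-bounded environments with $q_t=0$ and no bypasses. Then*

$$
\widehat w_t(L+m)\le\overline w_t(N)\le4\widehat w_t(L+m),
\qquad
\lim_{N\to\infty}\frac{\log\overline w_t(N)}N=\frac{\log\max_sr_s}{\kappa}.
$$

*(iii) **Unbounded costs.** With no bound or moment condition on costs, $w_t^\star(N)\to p_t\partial_{p_t}\log J_\infty$, where $J_\infty$ is the success probability with unlimited budget. Without bypasses, this limit is $\omega_t$.*

The uniform order $\kappa/N$ cannot be improved. With two steps of common cost $\kappa$, the weight is $\widehat w_1(L+m)$, which tends to $1/(m+1)$ in the limit of Theorem 2(i).

Part (i) also gives a budget beyond which CAT is more accurate than CE. If $q_t=0$ and $N\ge L+\kappa+8\kappa L/p_t$, then $w_t^\star(N)\le1/2$. Since $0<\widehat w_t(N)<1$, it follows that

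$$
|\widehat w_t(N)-w_t^\star(N)|<|1-w_t^\star(N)|.
$$

This holds with bypasses present and however difficult the other steps are.

## 4 Conclusion

The exact bracket for shared-budget search depends on misses having the same cost law at every step. Without that condition, the deflated surrogate still bounds the deployed weight up to an absorption term and a universal factor. After a budget shift of order $L$, the best such factor is two.

**Limitations and Future Work.** We locate the best constant in the unshifted bound (3) only within $[2,4]$. As in OT's shared-budget theorems, excursions are independent, returns go to the state of the miss, and cost laws are fixed under differentiation. Backtracking to earlier states and policy-dependent frontier scores are not covered. The results concern gradient weights, and we make no empirical claim.

## Appendix A: The Distribution of Wasted Compute

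For each $s$, let $C_{s,1},C_{s,2},\dots$ be i.i.d. finite nonnegative costs. The sequences are independent of one another and of the miss counts. Zero costs are allowed in this appendix. Put

$$
W=\sum_s\sum_{j=1}^{M_s}C_{s,j},\qquad F(x)=\mathbb P(W\le x).
$$

Let $C'_{s,j}$ be independent copies of the costs, and let $A_s(j)=C'_{s,1}+\dots+C'_{s,j}$. Let $T_s$ be an independent geometric variable on $\{1,2,\dots\}$ with success probability $p_s$. For $j,k\ge1$, write

$$
\sigma_j=\sum_sr_s^j,\qquad o_k=\frac{g(k)}{G(k-1)},\qquad R(k)=\frac{G(k-1)}{G(k)}=\frac1{1+o_k}.
$$

Set $R(k)=0$ for $k\le0$.

### A.1 Two identities and their consequences

**Lemma 1 (Criticality and size bias).** *For $n\ge0$ and measurable $f\ge0$,*

$$
p_t\partial_{p_t}F(n)=F(n)-\mathbb EF\big(n-A_t(T_t)\big), \tag{4}
$$

$$
\mathbb E[Wf(W)]=\sum_s\sum_{j\ge1}r_s^j\,\mathbb E\big[C'_{s,j}\,f(W+A_s(j))\big]. \tag{5}
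$$

*Proof.* We have

$$
p_t\partial_{p_t}\mathbb P(M_t=j)=p_tr_t^j-jp_t^2r_t^{j-1}=\mathbb P(M_t=j)-\mathbb P(M_t+T_t=j).
$$

Summing against $\mathbb P(W\le n\mid M_t=j)$ gives (4). This uses nothing about the other steps except independence.

For (5), write $W=\sum_{s,j}C_{s,j}\mathbf 1\{M_s\ge j\}$. The event $M_s\ge j$ has probability $r_s^j$. On this event, $M_s-j$ has the law of $M_s$. Removing the first $j$ costs of step $s$ therefore leaves a copy of $W$ independent of those costs. ∎

**Lemma 2 (Properties of the surrogate).**

*(a) The ratio $g(i+1)/g(i)$ and the weight $\widehat w_t(L+i)$ are nonincreasing in $i\ge0$, and*

$$
1-\widehat w_t(L+i)=\frac{\mathbb EG(i-T_t)}{G(i)},\qquad
\widehat w_t(L+i)=\frac{\sum_{h=0}^ir_t^h\,g(i-h)}{G(i)}. \tag{6}
$$

*(b) For $l\ge1$, we have $l\,g(l)=\sum_{i<l}\sigma_{l-i}\,g(i)$.*

*(c) The sequence $ko_k$ is nonincreasing and at most $L$. Also, $\sigma_1\le k(1+o_k)$.*

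*Proof.* Formula (6) and part (b) are Lemma 1 with unit costs. Convolution preserves log-concavity, so $g$ and $G$ are log-concave. Thus $G(i-j)/G(i)$ is nondecreasing in $i$, which completes (a).

By (b) and (6), $ko_k=\sum_sr_s\,\widehat w_s(L+k-1)$. This is nonincreasing and at most $L$. Finally, (b) gives $kG(k)\ge\sum_{l\le k}l\,g(l)\ge\sigma_1G(k-1)$. ∎

### A.2 A monotone test sequence

Fix an integer $k\ge1$. Define $\beta$, $\lambda$ and $\alpha\in(0,1)$ by

$$
\beta=\frac{\sigma_1}k,\qquad \lambda=\frac{e^\beta-1}{\beta},\qquad
\frac1{1-\alpha}=(1+o_k)\Big(1+\lambda\,\frac{k+1}k\,o_{k+1}\Big). \tag{7}
$$

**Lemma 3 (Test sequence).** *Set $\psi_k=(1-\alpha)e^\beta/k$ and $\psi_{k+1}=(1-\alpha)\lambda/k$. There are numbers $0=\psi_0\le\psi_1\le\dots\le\psi_k$ such that*

$$
i\psi_i-\sum_{l=i+1}^{k+1}\sigma_{l-i}\psi_l=\mathbf 1\{i=k\}-\alpha\qquad(0\le i\le k). \tag{8}
$$

*Proof.* **Existence.** Equation (8) holds at $i=k$ because $\beta\lambda=e^\beta-1$. Use (8) to define $\psi_{k-1},\dots,\psi_1$ in turn.

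To check $i=0$, multiply each side of (8) by $g(i)$ and sum over $0\le i\le k$. By Lemma 2(b), the left sides sum to $-(k+1)g(k+1)\psi_{k+1}$. The right sides sum to $g(k)-\alpha G(k)$. These are equal by (7). Since $g(0)>0$, the equation at $i=0$ follows from the others.

**Monotonicity.** The case $k=1$ is immediate, so let $k\ge2$. Put $\psi_{k+2}=0$, $\delta_l=\psi_l-\psi_{l-1}$ and $\tau_j=1+\sigma_j$. Since $0<\lambda\le e^\beta$, both $\delta_{k+1}$ and $\delta_{k+2}$ are nonpositive. Subtracting consecutive equations in (8) and using $\psi_i=-\sum_{l>i}\delta_l$ gives

$$
(i-1)\delta_i=\sum_{l=i+1}^{k+2}\tau_{l-i}\delta_l+\mathbf 1\{i=k\}\qquad(1\le i\le k). \tag{9}
$$

Suppose that $\delta_i<0$ for some $2\le i\le k$, and take the largest such $i$. We claim that

$$
\sum_{l>i}\tau_{l-h}\delta_l\le0\qquad(1\le h<i). \tag{10}
$$

If $i=k$, every term is nonpositive.

If $i<k$, then $\delta_l\ge0$ for $i<l\le k$ and $\delta_l\le0$ for $l>k$. The sequence $\tau$ is a sum of geometric sequences, hence log-convex. So $\tau_{l-h}/\tau_{l-i}$ is nondecreasing in $l$. Comparing each ratio with its value at $l=k$ gives

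$$
\sum_{l>i}\tau_{l-h}\delta_l\le\frac{\tau_{k-h}}{\tau_{k-i}}\sum_{l>i}\tau_{l-i}\delta_l=\frac{\tau_{k-h}}{\tau_{k-i}}\,(i-1)\delta_i<0.
$$

This proves (10).

By (10), $\delta_i<0$ and downward induction, the right side of (9) is negative at each index $h=i-1,\dots,1$. At $h=1$, the left side is zero. This contradiction shows that $\delta_2,\dots,\delta_k\ge0$.

**Nonnegativity.** Since $\tau$ is decreasing, the signs just established give $\tau_{l-1}\delta_l\ge\tau_{k-1}\delta_l$ for all $2\le l\le k+2$. Equation (9) at $i=1$ then yields $0\ge\tau_{k-1}\sum_{l\ge2}\delta_l=-\tau_{k-1}\psi_1$. Hence $\psi_1\ge0$. ∎

### A.3 Growth across one excursion length

**Lemma 4 (Window inequality).** *Suppose all costs lie in $[0,1]$. For every integer $k\ge1$ and real $y\ge k$, with $\lambda$ as in (7),*

$$
F(y+1)\le(1+o_k)(1+\lambda o_k)\,F(y).
$$

*Proof.* Using Lemma 3, define

$$
\psi(z)=\begin{cases}
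\psi_{\lfloor z\rfloor},&1\le z<k,\\
(1-\alpha)\,k^{-1}e^{\beta(k+1-z)},&k\le z\le k+1,\\
0,&\text{otherwise.}
\end{cases}
$$

This function is nonnegative, nondecreasing up to $k$, and nonincreasing from $k$ onward. Moreover, $\psi(k)=\psi_k$ and $\int_k^{k+1}\psi=\psi_{k+1}$.

Fix $r\in(0,1)$, a real $z$, and any $c_1,c_2,\dots\in[0,1]$. Put $z_j=z+c_1+\dots+c_j$. We first bound

$$
H=\sum_{j\ge1}r^jc_j\,\psi(z_j).
$$

**Starting inside the window.** If $k\le z\le k+1$, then $c_j\psi(z_j)\le\int_{z_{j-1}}^{z_j}\psi$. Therefore

$$
H\le r\int_z^{k+1}\psi. \tag{11}
$$

**Starting below the window.** Let $z<k$ and $i=\max(0,\lfloor z\rfloor)$. For $0<h<\psi_k$, the set $\{\psi>h\}$ is an interval with left endpoint $a\in\{1,\dots,k\}$ and right endpoint $u\in[k,k+1]$. Put $a'=\max(a,i+1)$. The numbers $c_j\mathbf 1\{\psi(z_j)>h\}$ lie in $[0,1]$ and have two further properties.

- They vanish for $1\le j<a'-i$. Such a $j$ exists only if $a'=a$, and then $z_j<i+1+j\le a$.
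- Their sum is at most $u-a'+1$. The corresponding intervals $[z_{j-1},z_j]$ have disjoint interiors and lie in $[a'-1,u]$. Indeed, if $a'=a$, then $z_{j-1}\ge z_j-1\ge a-1$. Otherwise $i\ge a\ge1$, so $z_{j-1}\ge z\ge i=a'-1$.

Since $r^j$ decreases, the weighted sum is largest when the earliest permitted terms are filled first. Thus

$$
\sum_jr^jc_j\mathbf 1\{\psi(z_j)>h\}\le\sum_{l=a'}^kr^{l-i}+(u-k)\,r^{k+1-i}.
$$

For $l\le k$, we have $l\ge a$ exactly when $\psi_l>h$. Also, $u-k$ integrates over $h$ to $\psi_{k+1}$. Integrating the last display gives

$$
H\le\sum_{l=i+1}^{k+1}r^{l-i}\psi_l. \tag{12}
$$

**Averaging.** Set $X=W-(y-k)$, so that $W\ge\max(X,0)$. Define

$$
\mathcal K(z)=\sum_s\sum_{j\ge1}r_s^j\,\mathbb E\big[C'_{s,j}\,\psi(z+A_s(j))\big].
$$

We claim the pointwise inequality

$$
W\psi(X)-\mathcal K(X)\ge\mathbf 1\{k\le X\le k+1\}-\alpha\,\mathbf 1\{X\le k+1\}. \tag{13}
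$$

If $X>k+1$, both sides vanish. If $k\le X\le k+1$, then (11) bounds the left side below by

$$
k\psi(X)-\sigma_1\int_X^{k+1}\psi=1-\alpha.
$$

If $X<k$, then $W\psi(X)\ge i\psi_i$ for $i=\max(0,\lfloor X\rfloor)$. By (12) and (8), the left side is at least $-\alpha$. This proves (13).

By (5), the left side of (13) has mean zero. Hence $\mathbb P(y\le W\le y+1)\le\alpha F(y+1)$, and so $F(y)\ge(1-\alpha)F(y+1)$. The lemma follows from (7) and $(k+1)o_{k+1}\le ko_k$. ∎

### A.4 Comparison with the surrogate

**Proposition 1 (Ratio comparison).** *Suppose all costs lie in $[0,1]$. Let $n\ge0$ be real, and let $m\le n$ be an integer. Then*

$$
\frac{\mathbb EF(n-T_t)}{F(n)}\ge\max\Big\{\big(1-\widehat w_t(L+m-d)\big)^2,\ 1-4\widehat w_t(L+m)\Big\}.
$$

*Proof.* Since $\widehat w_t$ is nonincreasing, we may take $m=\lfloor n\rfloor$. We first prove two one-step bounds:

$$
F(n-1)\ge R(m-d)^2F(n), \tag{14}
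$$

$$
F(n-1)\ge(4R(m)-3)^+F(n). \tag{15}
$$

Both also hold trivially for $n<0$.

**Proof of (14).** Put $k=m-1$ and $k'=m-d=k-\lceil\sigma_1/2\rceil$. The claim is trivial unless $k'\ge1$. In that case $\beta=\sigma_1/k<2$, and

$$
\lambda=\sum_{i\ge0}\frac{\beta^i}{(i+1)!}\le\frac1{1-\beta/2}\le\frac k{k'}.
$$

Lemma 2(c) gives $o_k\le\lambda o_k\le o_{k'}$. Lemma 4 at $y=n-1$ now yields $F(n)\le(1+o_{k'})^2F(n-1)$, which is (14).

**Proof of (15).** The case $m=0$ is trivial. For $m\ge1$, put $\gamma=g(m)/g(m-1)$.

If $\gamma\le3/4$, log-concavity gives $\mathbb P(S\ge m)\le4g(m)\le4(1-R(m))$. Since $W\le S$, we get $F(n-1)\ge G(m-1)\ge4R(m)-3$. This implies (15).

Now let $\gamma>3/4$. If $m=1$, then $R(1)=1/(1+\gamma)<3/4$, and (15) is trivial. If $m\ge2$, put $o=o_{m-1}$. Then $o_m=\gamma o/(1+o)$, so

$$
4R(m)-3\le\frac{4-5o}{4+7o}.
$$

We may therefore assume $o<4/5$. Apply Lemma 4 with $k=m-1$. By Lemma 2(c), $\beta\le1+o$, and $\lambda$ increases with $\beta$. Hence

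$$
\frac{F(n)}{F(n-1)}\le1+o\,e^{1+o}\le1+\frac{12\,o}{4-5o}=\frac{4+7o}{4-5o}.
$$

The second inequality uses $e^{1+o}(4-5o)\le4e\cdot e^o(1-o)\le4e<12$. This proves (15).

**Iteration.** The squared bound in the proposition is trivial if $m<d$. Otherwise, iterating (14) gives, for every $j\ge1$,

$$
\frac{F(n-j)}{F(n)}\ge\Big(\frac{G(m-d-j)}{G(m-d)}\Big)^2.
$$

Set $j=T_t$, take expectations, and apply Jensen's inequality and (6).

For the other bound, note that $(4a-3)^+(4b-3)^+\ge(4ab-3)^+$ for $a,b\in[0,1]$. The right side vanishes unless $a,b\ge3/4$. In that case,

$$
(4a-3)(4b-3)-(4ab-3)=12(1-a)(1-b)\ge0.
$$

Iterating (15) therefore gives $F(n-j)/F(n)\ge4G(m-j)/G(m)-3$. Set $j=T_t$ and apply (6) again. ∎

## Appendix B: Proofs of the Main Theorems

### B.1 Decomposing success by route

Run the search with unlimited budget and record its cost. At step $s$, the number of returns is geometric with ratio

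$$
\rho_s=r_s(1-q_s-b_s)\le r_s.
$$

This number and the return costs are independent of how the step is finally left. A successful run either bypasses at a step $v\le L$ or completes the demonstration, which we label $v=L+1$. Thus

$$
J(N)=\sum_{v=1}^{L+1}K_v\,\mathbb EF_v(n_v). \tag{16}
$$

Here $F_v$ is the distribution function of the total return cost at steps $s\le\min(v,L)$. For $v\le L$, with $Z_v$ an independent bypass cost,

$$
K_v=\frac{r_vb_v}{1-\rho_v}\prod_{s<v}\frac{p_s}{1-\rho_s},\qquad n_v=N-(v-1)-Z_v.
$$

For the demonstrated route, $K_{L+1}=\prod_sp_s/(1-\rho_s)$ and $n_{L+1}=N-L$. Only finitely many trial counts fit within the budget, so (16) may be differentiated term by term.

### B.2 Proof of Theorem 1

**Parts (i) and (ii) when $b_t=0$.** Routes $v<t$ do not depend on $p_t$, and route $t$ is absent. Put $\tilde p=1-\rho_t=p_t+r_tq_t$. Then $p_t\partial_{p_t}\log\tilde p=1-\omega_t$. For $v>t$ and $n\ge0$, identity (4) with success probability $\tilde p$ gives

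$$
p_t\partial_{p_t}\log\big(K_vF_v(n)\big)=1-(1-\omega_t)\,\frac{\mathbb EF_v(n-D)}{F_v(n)}\ \in[\omega_t,1]. \tag{17}
$$

Here $D$ is a sum of step-$t$ return costs, whose number is geometric on $\{1,2,\dots\}$ with success probability $\tilde p\ge p_t$. Consequently, $D$ is stochastically at most $\kappa T_t$.

To apply Proposition 1, we express $F_v$ through the original counts $M_s$. Replace each of the $M_s$ costs by zero, independently, with probability $\eta_s$. The number retained is geometric with ratio

$$
\frac{r_s(1-\eta_s)}{1-r_s\eta_s},
$$

which takes every value in $[0,r_s]$ as $\eta_s$ ranges over $[0,1]$. Choose it to be $\rho_s$ for $s\le v$ and zero for $s>v$. Then $x\mapsto F_v(\kappa x)$ has the form covered by Proposition 1.

Every route with $K_v>0$ has $n_v/\kappa\ge m$. Indeed, $n_{L+1}=N-L$, and each bypass route has $n_v\ge N-L-\kappa$. Values $n_v<0$ contribute nothing to (16). For all other values, Proposition 1 shows that one minus the quantity in (17) is at least

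$$
(1-\omega_t)\max\Big\{\big(1-\widehat w_t(L+m-d)\big)^2,\ 1-4\widehat w_t(L+m)\Big\}.
$$

Routes $v<t$ have weight zero and satisfy the same bound. By (16), $w_t^\star$ is an average of these route weights. This proves (2) and (3), and also shows $w_t^\star\ge0$. The factor-two bound follows from $(1-x)^2\ge1-2x$.

**Parts (i) and (ii) when $b_t>0$.** Modify the environment by replacing each bypass at step $t$ with a return of cost $\kappa$. This preserves $q_t$ and $\kappa$-boundedness, and it does not decrease $m$. Let $J'$ be the modified success probability.

Let $V(B)$ be the modified success probability starting from $x_{t-1}$ with budget $B$, where $V(B)=0$ for $B<0$. Formulas (16) and (17), applied from that state, show that $V(B)$ is nondecreasing in $p_t$.

Couple the two searches until the first bypass at step $t$. Let $K$ be the probability of reaching $x_{t-1}$. Let $Y_j$ be the cost spent before the bypass trial, given that exactly $j$ returns at step $t$ precede it. Neither $K$ nor the law of $Y_j$ depends on $p_t$, and

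$$
J-J'=K\sum_{j\ge0}r_t^{j+1}(1-q_t-b_t)^jb_t\;\mathbb E\Big[\mathbf 1\{Z_t\le N-Y_j\}-V(N-Y_j-\kappa)\Big].
$$

The expression in brackets is nonnegative: if $N-Y_j\ge\kappa$, the indicator is one, and otherwise the $V$ term is zero. It is also nonincreasing in $p_t$, as is its coefficient. Therefore $J\ge J'$ and $\partial_{p_t}J\le\partial_{p_t}J'$. Since $\partial_{p_t}J'\ge0$,

$$
w_t^\star\le\frac{p_t\,\partial_{p_t}J'}{J'}.
$$

The previous case now applies to the right side.

**Part (iii).** Without bypasses, only route $L+1$ remains, and (17) gives $w_t^\star\ge\omega_t$.

Suppose also that there is no absorption and that the cost law is common. The total waste then has the law of $C_1+\dots+C_S$ for a single i.i.d. sequence independent of $S$. Let

$$
U=\max\{j:C_1+\dots+C_j\le N-L\}.
$$

Then $m\le U\le N-L$, the law of $U$ does not depend on $p$, and $J=\mathbb EG(U)$. Hence

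$$
w_t^\star=\frac{\mathbb E[G(U)\,\widehat w_t(L+U)]}{\mathbb EG(U)}.
$$

Since $\widehat w_t$ is nonincreasing, (1) follows. ∎

### B.3 Proof of Theorem 2

Write $n=N-L$ and $\ell=L-1$. Give step 1 return cost $c_1$. Give every other step return cost $c$ and success probability $\varepsilon$. By (4), as $p_1\to1$,

$$
1-w_1^\star\to\frac{F_-(n-c_1)}{F_-(n)},\qquad F_-(x)=\mathbb P\Big(c\sum_{s>1}M_s\le x\Big).
$$

For $x\ge0$, we have $F_-(x)\sim\varepsilon^\ell\binom{\lfloor x/c\rfloor+\ell}{\ell}$ as $\varepsilon\to0$. With unit costs, the two limits give $\widehat w_1(L+i)\to\ell/(i+\ell)$.

**(i)** Take $\ell=1$, $c_1=\kappa=m+2$, $c=m+1$ and $n=(m+1)^2$. Then

$$
\lfloor n/\kappa\rfloor=m,\qquad \lfloor n/c\rfloor=m+1,\qquad \lfloor(n-\kappa)/c\rfloor=m-1.
$$

So $w_1^\star\to1-m/(m+2)=2/(m+2)$. A factor or exponent $\gamma<2$, with a shift of size $o(m)$, would bound this limit by $(\gamma+o(1))/m$. That is false for large $m$.

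**(ii)** Write $\ell=20h$. Take $m=2h$, $c_1=\kappa$, $c=1$ and $n=m\kappa$. After the two limits above, let $\kappa\to\infty$. Then

$$
1-w_1^\star\to(1-1/m)^\ell\le e^{-10},
\qquad
\big(1-\widehat w_1(L+m-h)\big)^2\to21^{-2}>e^{-10}.
$$

**(iii)** Take $\ell=1$, $c_1=1$, $c=2$ and $n$ odd, and keep $\varepsilon$ fixed. Then $F_-(n-1)=F_-(n)$, so $w_1^\star\to0$ as $p_1\to1$. Meanwhile, $\widehat w_1(N)\to\mathbb P(M_2=n\mid M_2\le n)>0$. ∎

### B.4 Proof of Theorem 3

**(i)** Lemma 2(c) gives $R(k)\ge k/(k+L)$. For $1\le j\le m$,

$$
\frac{G(m-j)}{G(m)}\ge\prod_{k=m-j+1}^m\frac k{k+L}=\prod_{l=1}^L\Big(1-\frac j{m+l}\Big)\ge1-\frac{jL}{m+1}.
$$

The final bound is trivial for $j>m$. By (6) and $\mathbb ET_t=1/p_t$,

$$
\widehat w_t(L+m)\le\frac{L}{p_t(m+1)}.
$$

Now apply Theorem 1(ii) and (iii), noting that $m+1>(N-L)/\kappa$ when there are no bypasses.

**(ii)** The upper bound is (3). The environment in which every miss returns at cost $\kappa$ has $J=G(m)$, which gives the lower bound.

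Put $P=\prod_sp_s$ and $r_*=\max_sr_s$. By (6), $\widehat w_t(L+m)G(m)/P$ is the sum of all $\binom{m+L}{L}$ monomials of degree $m$ in $L+1$ variables, evaluated at $(r_1,\dots,r_L,r_t)$. Since $P\le G(m)\le1$,

$$
P\,r_*^m\le\widehat w_t(L+m)\le\binom{m+L}{L}r_*^m.
$$

The limit follows because $m/N\to1/\kappa$.

**(iii)** Decomposition (16) does not require bounded costs. All costs are finite, so $\mathbb EF_v(n_v)\to1$ as $N\to\infty$. The derivative of $\mathbb EF_v(n_v)$ in $p_t$ is zero if $v<t$ or $\rho_t=0$. Otherwise, by (4), it is a fixed multiple of $\mathbb E[F_v(n_v)-F_v(n_v-D)]$ for an almost surely finite $D$. This tends to zero by bounded convergence.

Thus $J(N)\to J_\infty=\sum_vK_v>0$ and $\partial_{p_t}J(N)\to\partial_{p_t}J_\infty$. Without bypasses, $J_\infty=\prod_sp_s/(p_s+r_sq_s)$, whose weight at step $t$ is $\omega_t$. ∎
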